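\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[mathscr]{eucal}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tra}{^{\sf T}}
\newcommand{\V}[1]{\bm{#1}}
\newcommand{\T}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\Opt}{\mathrm{OptR}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\bf A Short Proof of the Optimism Expansion for Tensor Regression, with Applications to Rank Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

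\begin{document}
\maketitle

\begin{abstract}
Shi, Chi and Luo gave expansions of the expected optimism of CP and Tucker regression under Gaussian random design, and deduced that it is smallest at the true rank. We give a short, self-contained proof. One identity, read off from the normal equations, covers both decompositions at true, over-specified and under-specified ranks. It yields an expansion with error $\bigO(n^{-2})$, uniformly in the ridge penalty. The original formulas follow under the original concentration condition, which forces the penalty to be $\bigO(n^{-1/2})$. For a fixed positive penalty those formulas are false in general, and our expansion corrects them. The comparison of ranks holds for small penalties of either kind.
\end{abstract}

\section{Introduction}

A regression model usually looks better on its training data than on new data. The expected size of this gap is called optimism \citep{efron2004}, and selection criteria such as $C_p$ \citep{mallows1973} correct for it. These criteria hold the covariates fixed. In prediction problems the test covariates are drawn afresh, which is the ``Random-$\V{X}$'' setting of \citet{rosset2020}.

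For least squares with Gaussian covariates, the Random-$\V{X}$ errors are known exactly \citep{breiman1983,rosset2020}. For ridge regression, \citet{hsu2012} and \citet{mourtada2022} bound the prediction error, and \citet{patil2024} study optimism when the dimension grows with the sample size. In fixed dimension, the leading term of the optimism is described by the trace formula of \citet{takeuchi1976} and its penalized versions \citep{shibata1989,murata1994}. \citet{luo2025} state expansions with remainder $\bigO_p(n^{-3/2})$ for linear regression and kernel ridge regression (KRR).

When the covariates are tensors, the coefficient is commonly given a low-rank CP or Tucker form \citep{kolda2009,zhou2013}, and its rank must be chosen. \citet{shi2026} study this choice through KRR with a kernel built from the tensor factors. Their main result is an expansion of the optimism at each target rank (their Theorems 3.1--3.3 and 4.1--4.3), together with the conclusion that the true rank minimizes it (their Propositions 3.1 and 4.1). Their proof, the only one we know, imports the KRR theorem of \citet{luo2025} and evaluates it in six cases.

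We prove the result directly. We treat the noise as one more Gaussian coordinate, so that noise, approximation error and estimation error form a single residual vector $\V{u}$. The test error minus the training error is then $-\V{u}\Tra\V{Z}\V{u}$, where $\V{Z}$ is a centered sample covariance matrix. The normal equations say that $(\V{I}+\V{H}\V{Z})\V{u}$ is deterministic, for a fixed contraction $\V{H}$. Substituting one relation into the other gives the expansion. The proof needs no general KRR theorem, no Kronecker spectra and no separate computation for each case.

Perturbing the sample covariance is a standard device, used for example by \citet{hsu2012}, and our leading coefficient is the Gaussian case of the Takeuchi--Shibata trace. The contribution is the short derivation with a uniform remainder. It also shows that the formulas of \citet{shi2026} must be corrected when the penalty is held fixed (Remark~\ref{rem:fixed}).

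Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:cp} and~\ref{sec:tucker} state the results for CP and Tucker regression, and Section~\ref{sec:discussion} discusses their scope. Complete proofs are in the Supplementary Material.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Tensors in $\Real^{I_1\times\cdots\times I_M}$ are written in script letters, and $\vect$ maps them to $\Real^D$, where $D=\prod_m I_m$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. We write $\col(\V{A})$ for the column space of $\V{A}$ and $\V{A}^+$ for its Moore--Penrose inverse. Outer and Kronecker products are denoted by $\circ$ and $\otimes$. Constants $C_d$ depend only on $d$ and may change from line to line.

\subsection{Optimism Theory}

Let $(\V{\phi}_i,y_i)\in\Real^p\times\Real$, $i=1,\dots,n$, be i.i.d.\ feature--response pairs, and let $(\V{\phi}_*,y_*)$ be an independent copy. Let $\V{\Phi}$ have rows $\V{\phi}_i\Tra$. For a penalty $\alpha\ge0$, the ridge estimator and its expected optimism are
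\begin{align}
\hat{\V{\theta}}&\in\arg\min_{\V{\theta}}\ \frac1n\|\V{y}-\V{\Phi}\V{\theta}\|^2+\alpha\|\V{\theta}\|^2,\label{eq:ridge}\\
\Opt&=\E\bigl(y_*-\V{\phi}_*\Tra\hat{\V{\theta}}\bigr)^2-\frac1n\E\|\V{y}-\V{\Phi}\hat{\V{\theta}}\|^2.\nonumber
\end{align}
Suppose that $\alpha=0$, the features are centered nondegenerate Gaussian, and the response is linear in them with independent centered noise of variance $\tau^2$. Then for $n\ge p+2$,
\begin{equation}
\Opt=\tau^2p\Bigl(\frac1n+\frac1{n-p-1}\Bigr)
\label{eq:ols}
\end{equation}
\citep[Corollary 2]{rosset2020}. This formula does not cover positive penalties, and we use it only in remarks.

\subsection{Tensor Regression}

The scalar-on-tensor model and its features are
\begin{equation}
y_i=\vect(\T{B})\Tra\vect(\T{X}_i)+\epsilon_i,\qquad
\V{\phi}_i=\V{P}\Tra\vect(\T{X}_i),
\label{eq:model}
\end{equation}
where $\V{P}\in\Real^{D\times p}$ is built from tensor factors. With these features, \eqref{eq:ridge} is KRR with the kernel $\vect(\T{X})\Tra\V{P}\V{P}\Tra\vect(\T{X}')$ used by \citet{shi2026}.

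Let $d\ge1$ be the rank of $\V{P}$, and let $v_1\ge\dots\ge v_p\ge0$ be the eigenvalues of $\V{\Sigma}=\V{P}\Tra\V{P}$. Choose orthonormal vectors $\V{q}_1,\dots,\V{q}_d$ with $\V{P}\V{P}\Tra=\sum_{r\le d}v_r\V{q}_r\V{q}_r\Tra$, and decompose
\begin{equation}
\vect(\T{B})=\sum_{r=1}^d b_r\V{q}_r+\V{\Delta},\qquad \V{\Delta}\perp\col(\V{P}).
\label{eq:delta}
\end{equation}

\section{CP Regression}
\label{sec:cp}

Let $\T{B}$ have CP rank $R\ge1$. For a target rank $R_t\ge1$, follow \citet{shi2026} in choosing
\[
\T{B}_{R_t}=\sum_{r=1}^{R_t}\V{\beta}_1^{(r)}\circ\cdots\circ\V{\beta}_M^{(r)}
\]
to be an exact decomposition of $\T{B}$ if $R_t\ge R$, and a best approximation, assumed to exist, if $R_t<R$. The matrix $\V{P}$ has the $p=R_t$ columns $\V{\beta}_M^{(r)}\otimes\cdots\otimes\V{\beta}_1^{(r)}$. We need only two facts about it.

\begin{lemma}
\label{lem:cp}
(Geometry of CP Features) At every target rank, $\vect(\T{B}-\T{B}_{R_t})$ is the vector $\V{\Delta}$ in \eqref{eq:delta}. If $R_t=R$, then $d=R$.
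\end{lemma}

\begin{assumption}
\label{ass:gauss}
The pairs $(\T{X}_i,\epsilon_i)$ are i.i.d., with $\vect(\T{X}_i)\sim\mathrm{N}(\V{0},\V{I}_D)$ independent of $\epsilon_i\sim\mathrm{N}(0,\sigma^2)$, where $\sigma>0$. The matrix $\V{P}$ is deterministic.
\end{assumption}

Write $\rho^2=\sigma^2+\|\T{B}\|^2$ for the variance of the response. The next theorem holds for every nonzero $\V{P}$, and all later results follow from it.

\begin{theorem}
\label{thm:main}
(Expected Optimism at Any Rank and Any Penalty) Under Assumption~\ref{ass:gauss}, let $\alpha\ge0$ and $n\ge d+7$. Put $s_r=v_r/(v_r+\alpha)$ for $r\le d$, and
\begin{equation}
L=\Bigl(\sigma^2+\|\V{\Delta}\|^2+\sum_{r=1}^d(1-s_r)^2b_r^2\Bigr)\sum_{r=1}^d s_r+\sum_{r=1}^d s_r(1-s_r)^2b_r^2 .
\label{eq:L}
\end{equation}
Then
\begin{equation}
\Bigl|\Opt-\frac{2L}{n}\Bigr|\le\frac{C_d\,\rho^2}{n^2}.
\label{eq:main}
\end{equation}
In particular,
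\begin{equation}
\Bigl|\,n\,\Opt-2d\bigl(\sigma^2+\|\V{\Delta}\|^2\bigr)\Bigr|\le C_d\,\rho^2\Bigl(\frac{\alpha}{v_d}+\frac1n\Bigr).
\label{eq:small}
\end{equation}
\end{theorem}

We now recover the formulas of \citet{shi2026}. Their Assumptions 3.1 and 4.1 involve a parameter $\lambda>0$ and include the concentration condition
\begin{equation}
\Bigl\|\frac1n\bigl(\V{\Phi}\Tra\V{\Phi}+\lambda\V{I}\bigr)-\bigl(\V{\Sigma}+\lambda\V{I}\bigr)\Bigr\|=\bigO_p(n^{-1/2}).
\label{eq:conc}
\end{equation}
The first matrix corresponds to $\alpha=\lambda/n$ in \eqref{eq:ridge} and the second to $\alpha=\lambda$. We cover both normalizations, and we allow $\lambda$ to depend on $n$.

\begin{theorem}
\label{thm:cp}
(Expected Optimism of CP Regression) Under Assumption~\ref{ass:gauss}, condition \eqref{eq:conc} holds if and only if $\lambda=\bigO(n^{-1/2})$. When it holds, for every target rank $R_t$ and every $\alpha\in[0,\lambda]$,
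\begin{equation}
\Opt=\frac2n\Bigl(\sigma^2+\frac{\lambda^2v_1}{(v_1+\lambda)^2}+\|\V{\Delta}\|^2\Bigr)\sum_{r=1}^{R_t}\frac{v_r^2}{(v_r+\lambda)^2}+\bigO(n^{-3/2}).
\label{eq:source}
\end{equation}
Here $\V{\Delta}=\vect(\T{B}-\T{B}_{R_t})$, which vanishes for $R_t\ge R$.
\end{theorem}

The cases $R_t=R$, $R_t>R$ and $R_t<R$ are Theorems 3.1, 3.2 and 3.3 of \citet{shi2026}.

\begin{remark}
\label{rem:fixed}
\citet{shi2026} describe $\lambda$ as fixed, but no fixed $\lambda>0$ satisfies \eqref{eq:conc}. If one instead keeps $\lambda$ fixed and drops or renormalizes \eqref{eq:conc}, then \eqref{eq:source} is false in general. Take $R_t=R=1$ and $\|\T{B}\|=\sigma=\lambda=1$, so that $v_1=b_1^2=1$. Formula \eqref{eq:source} would give $n\,\Opt\to5/8$. By Theorem~\ref{thm:main}, the limit is $3/2$ if $\alpha=\lambda$ and $2$ if $\alpha=\lambda/n$.

For $\alpha=\lambda$ the discrepancy has two causes. The KRR formula quoted in their Section 2.2 produces $s_r^2$ where \eqref{eq:L} has $s_r$. Their evaluation of it also replaces terms involving the signal by an order-of-magnitude estimate. The correct statement for a fixed penalty is \eqref{eq:main}.
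\end{remark}

The comparison of ranks needs only \eqref{eq:small}, so it applies to fixed and vanishing penalties alike. \citet{shi2026} require $\lambda$ to be small relative to every eigenvalue of both models. These eigenvalues are therefore positive, and the next statement quantifies the requirement.

\begin{proposition}
\label{prop:cp}
Under Assumption~\ref{ass:gauss}, let $v_*>0$ be a lower bound for all eigenvalues of $\V{\Sigma}$ at the true and target ranks, and put $\gamma=R_t(\sigma^2+\|\V{\Delta}\|^2)-R\sigma^2$. There is a constant $C$, depending only on $R$ and $R_t$, such that for $n\ge\max(R,R_t)+7$,
\begin{equation}
\Bigl|\,n\bigl(\Opt^{(\mathrm{target})}-\Opt^{(\mathrm{true})}\bigr)-2\gamma\Bigr|\le C\rho^2\Bigl(\frac{\alpha}{v_*}+\frac1n\Bigr).
\label{eq:compare}
\end{equation}
We have $\gamma>0$ if the rank is over-specified, or if it is under-specified and
\begin{equation}
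\|\V{\Delta}\|^2>\sigma^2\,\frac{R-R_t}{R_t}.
\label{eq:threshold}
\end{equation}
In both cases $\Opt^{(\mathrm{target})}>\Opt^{(\mathrm{true})}$ as soon as $\alpha/v_*+1/n<2\gamma/(C\rho^2)$. If equality holds in \eqref{eq:threshold}, then $\gamma=0$ and the two optimisms agree to leading order.
\end{proposition}

\begin{remark}
Proposition 3.1 of \citet{shi2026} states a weak inequality that includes the case of equality in \eqref{eq:threshold}. Its proof compares leading terms, and in that case no exact inequality of this kind is available. Indeed, $\V{\Delta}\Tra\vect(\T{X})$ is independent of the features and acts as extra noise, as in \citet{breiman1983}. For $\alpha=0$, formula \eqref{eq:ols} thus applies with $\tau^2=\sigma^2+\|\V{\Delta}\|^2$. When $R_t<R$ and $\gamma=0$ it gives
\[
\Opt^{(\mathrm{target})}-\Opt^{(\mathrm{true})}=R\sigma^2\Bigl(\frac1{n-R_t-1}-\frac1{n-R-1}\Bigr)<0 .
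\]
Formula \eqref{eq:ols} also shows that the order $n^{-2}$ in \eqref{eq:main} cannot be improved.
\end{remark}

\section{Tucker Regression}
\label{sec:tucker}

Let $\T{B}$ have Tucker ranks $(R_1,\dots,R_M)$, and let the target ranks be $(R_{1_t},\dots,R_{M_t})$. In this section $R=\prod_mR_m$ and $R_t=\prod_mR_{m_t}$. Given factor matrices $\V{U}_m\in\Real^{I_m\times R_{m_t}}$ of full column rank, set
\[
\V{P}=\V{U}_M\otimes\cdots\otimes\V{U}_1,\qquad
\vect(\T{B}_{R_t})=\V{P}\V{g},\qquad
\V{g}=\arg\min_{\V{h}}\|\vect(\T{B})-\V{P}\V{h}\|.
\]
As in \citet{shi2026}, the factors at true and over-specified ranks come from an exact decomposition, so that $\T{B}_{R_t}=\T{B}$. This requires $R_{m_t}\ge R_m$ for all $m$, and the rank is over-specified if one of these inequalities is strict. The rank is under-specified if $R_{m_t}<R_m$ for some $m$. In that case we allow arbitrary factors, including truncations of the true ones.

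\begin{theorem}
\label{thm:tucker}
(Expected Optimism of Tucker Regression) Under Assumption~\ref{ass:gauss} and condition \eqref{eq:conc}, formula \eqref{eq:source} holds for all target Tucker ranks and every $\alpha\in[0,\lambda]$, with $\V{\Delta}=\vect(\T{B}-\T{B}_{R_t})$.
\end{theorem}

\begin{proposition}
\label{prop:tucker}
Proposition~\ref{prop:cp} holds for Tucker regression, with $R$ and $R_t$ the products defined above.
\end{proposition}

These give Theorems 4.1--4.3 and Proposition 4.1 of \citet{shi2026}. For a fixed penalty, the expansion is again \eqref{eq:main}.

\section{Discussion}
\label{sec:discussion}

For a small penalty, the optimism is approximately $2d(\sigma^2+\|\V{\Delta}\|^2)/n$. The tensor structure enters only through the dimension of the feature space and the distance from $\T{B}$ to that space. This is why one proof serves all six cases.

Theorems 3.4 and 4.4 of \citet{shi2026} are variants in which $\V{P}$ is built from an estimate $\hat{\T{B}}$ with error $\V{e}=\vect(\hat{\T{B}}-\T{B})$. If the estimated factors come from an independent sample, we may condition on them. Since $\vect(\hat{\T{B}})\in\col(\V{P})$, we have $\|\V{\Delta}\|\le\|\V{e}\|$. Hence \eqref{eq:source} holds with $\V{e}$ in place of $\V{\Delta}$ and remainder $\bigO_p(n^{-3/2})$, provided that $\lambda=\bigO(n^{-1/2})$, $1/v_d=\bigO_p(1)$ and $\|\V{e}\|=\bigO_p(n^{-1/4})$.

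Independence cannot be dropped here. If $I_2=\dots=I_M=1$, rank-one least squares is ordinary least squares in dimension $D$, and an unpenalized refit on the estimated feature returns the same predictor. By \eqref{eq:ols}, its optimism is asymptotic to $2\sigma^2D/n$ and not to $2\sigma^2/n$. Factors learned from the training sample therefore need a different analysis. We do not treat that problem, or the ensemble bound in Section 5 of \citet{shi2026}.

\appendix
\section*{Supplementary Material}

\section{Proofs and Technical Details}

\subsection{Proof of Lemma~\ref{lem:cp}}

Every point of $\col(\V{P})$ is the vectorization of a sum of at most $R_t$ rank-one tensors. Hence $\vect(\T{B}_{R_t})$, which lies in $\col(\V{P})$, is the point of that space closest to $\vect(\T{B})$. This is the first claim. If $R_t=R$, then $\vect(\T{B})\in\col(\V{P})$ is a linear combination of $d$ columns of $\V{P}$. The definition of CP rank gives $d\ge R$, so $d=R$. \qed

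\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The identity.}
Put $\V{w}_i=(\vect(\T{X}_i),\epsilon_i/\sigma)$ and $\V{c}=(\vect(\T{B}),\sigma)$. Append a zero row to $\V{P}$ and a zero entry to each $\V{q}_r$. Then $y_i=\V{w}_i\Tra\V{c}$, $\V{\phi}_i=\V{P}\Tra\V{w}_i$ and $\|\V{c}\|=\rho$. The data depend only on the projections of the $\V{w}_i$ onto the span of $\col(\V{P})$ and $\V{c}$. Taking orthonormal coordinates on this span, we may assume that $\V{w}_i\sim\mathrm{N}(\V{0},\V{I}_{d+1})$. Define
\begin{gather*}
\V{S}=\frac1n\sum_{i=1}^n\V{w}_i\V{w}_i\Tra,\qquad
\V{Z}=\V{S}-\V{I},\qquad
\V{H}=\V{P}(\V{\Sigma}+\alpha\V{I})^+\V{P}\Tra=\sum_{r=1}^d s_r\V{q}_r\V{q}_r\Tra,\\
\V{u}=\V{c}-\V{P}\hat{\V{\theta}},\qquad \V{u}_0=(\V{I}-\V{H})\V{c}.
\end{gather*}
The residual of the fitted model at a point $\V{w}$ is $\V{w}\Tra\V{u}$. Given the training data, the test error is therefore $\|\V{u}\|^2$ and the training error is $\V{u}\Tra\V{S}\V{u}$. Thus $\Opt=-\E[\V{u}\Tra\V{Z}\V{u}]$. Integrability follows from the bounds given below for the remainder.

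The normal equations of \eqref{eq:ridge} are $\V{P}\Tra\V{S}\V{u}=\alpha\hat{\V{\theta}}$, that is, $(\V{\Sigma}+\alpha\V{I})\hat{\V{\theta}}=\V{P}\Tra(\V{c}+\V{Z}\V{u})$. Multiply on the left by $\V{P}(\V{\Sigma}+\alpha\V{I})^+$, using $\V{P}\V{\Sigma}^+\V{\Sigma}=\V{P}$ if $\alpha=0$. This gives $\V{P}\hat{\V{\theta}}=\V{H}(\V{c}+\V{Z}\V{u})$, or
\begin{equation}
\V{u}_0=(\V{I}+\V{H}\V{Z})\V{u}.
\label{eq:key}
\end{equation}
Let $\V{N}_k=\V{Z}(\V{H}\V{Z})^k$ and $m_k=\V{u}\Tra\V{N}_k\V{u}$. By \eqref{eq:key}, we have $\V{u}_0\Tra\V{N}_k\V{u}_0=m_k+2m_{k+1}+m_{k+2}$ and $\V{u}_0\Tra\V{N}_3\V{u}=m_3+m_4$. Comparing the coefficients of $m_0,\dots,m_4$ verifies the exact identity
\begin{equation}
-\V{u}\Tra\V{Z}\V{u}=\V{u}_0\Tra\bigl(-\V{N}_0+2\V{N}_1-3\V{N}_2\bigr)\V{u}_0+(3\V{u}_0+\V{u})\Tra\V{N}_3\V{u}.
\label{eq:identity}
\end{equation}

\paragraph{The main term.}
The matrix $\V{Z}$ is the average of $n$ independent copies of the centered matrix $\V{A}=\V{w}\V{w}\Tra-\V{I}$. A product in which some copy appears exactly once has mean zero, so
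\[
\E\V{N}_0=\V{0},\qquad
\E\V{N}_1=\frac{\E[\V{A}\V{H}\V{A}]}{n}=\frac{\tr(\V{H})\V{I}+\V{H}}{n},\qquad
\E\V{N}_2=\frac{\E[\V{A}\V{H}\V{A}\V{H}\V{A}]}{n^2}.
\]
Here we used the Gaussian fourth-moment formula $\E[\V{w}\V{w}\Tra\V{H}\V{w}\V{w}\Tra]=\tr(\V{H})\V{I}+2\V{H}$. Since $\V{0}\preceq\V{H}\preceq\V{I}$, we have $\|\V{u}_0\|\le\rho$ and $\|\E\V{N}_2\|\le C_dn^{-2}$. The first term on the right of \eqref{eq:identity} thus has mean within $C_d\rho^2n^{-2}$ of
\[
\frac2n\Bigl(\|\V{u}_0\|^2\tr(\V{H})+\V{u}_0\Tra\V{H}\V{u}_0\Bigr)=\frac{2L}{n}.
\]
The equality holds because $\V{u}_0$ has coordinate $(1-s_r)b_r$ along $\V{q}_r$, and its component orthogonal to $\col(\V{P})$ has squared length $\sigma^2+\|\V{\Delta}\|^2$.

\paragraph{The remainder.}
Comparing $\hat{\V{\theta}}$ with $\V{0}$ in \eqref{eq:ridge} gives $\V{u}\Tra\V{S}\V{u}\le\V{c}\Tra\V{S}\V{c}$. Almost surely $\V{S}$ is invertible, and then $\V{I}\preceq\tr(\V{S}^{-1})\V{S}$. Hence $\|\V{u}\|^2$ and $\|\V{u}_0\|^2\le\|\V{c}\|^2$ are both at most $\tr(\V{S}^{-1})\,\V{c}\Tra\V{S}\V{c}$. The last term of \eqref{eq:identity} is therefore bounded in absolute value by
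\[
4\,\|\V{Z}\|^4\cdot\tr(\V{S}^{-1})\cdot\V{c}\Tra\V{S}\V{c}.
\]
We bound the third moment of each factor.
\begin{itemize}
\item Each entry of $\V{Z}$ is an average of $n$ i.i.d.\ centered variables with all moments finite. Only terms with at most six distinct indices contribute to its twelfth moment. So $\E\|\V{Z}\|^{12}\le C_dn^{-6}$.
\item Each diagonal entry of $(n\V{S})^{-1}$ is the reciprocal of the squared distance from one column of an $n\times(d+1)$ standard Gaussian matrix to the span of the others. That squared distance is $\chi^2_k$ with $k=n-d\ge7$, and $\E(n/\chi_k^2)^3=n^3/\{(k-2)(k-4)(k-6)\}\le C_d$. So $\E[\{\tr(\V{S}^{-1})\}^3]\le C_d$.
\item We have $\V{c}\Tra\V{S}\V{c}\sim\rho^2\chi_n^2/n$, whose third moment is at most $15\rho^6$.
\end{itemize}
By H\"older's inequality the product has mean at most $C_d\rho^2n^{-2}$. This proves \eqref{eq:main}.

Finally, $0\le1-s_r\le\min(1,\alpha/v_d)$ and $\sigma^2+\|\V{\Delta}\|^2+\sum_rb_r^2=\rho^2$. Therefore \eqref{eq:L} gives $|L-d(\sigma^2+\|\V{\Delta}\|^2)|\le(d+1)\rho^2\alpha/v_d$, and \eqref{eq:small} follows. \qed

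\subsection{Proof of Theorem~\ref{thm:cp}}

The matrix inside the norm in \eqref{eq:conc} equals $(\V{\Phi}\Tra\V{\Phi}/n-\V{\Sigma})-\lambda(1-1/n)\V{I}$. The first term is $\bigO_p(n^{-1/2})$ by Chebyshev's inequality, which proves the equivalence. Next,
\[
0\le\frac{\lambda^2v_1}{(v_1+\lambda)^2}\le\frac{\lambda}{4},\qquad
0\le d-\sum_{r=1}^{R_t}\frac{v_r^2}{(v_r+\lambda)^2}\le\frac{2d\lambda}{v_d}.
\]
For $\lambda=\bigO(n^{-1/2})$, the main term of \eqref{eq:source} is thus $2d(\sigma^2+\|\V{\Delta}\|^2)/n+\bigO(n^{-3/2})$. So is $\Opt$, by \eqref{eq:small} and $\alpha\le\lambda$. Lemma~\ref{lem:cp} identifies $\V{\Delta}$. \qed

\subsection{Proof of Proposition~\ref{prop:cp}}

The true-rank model has $d=R$ and zero approximation error, by Lemma~\ref{lem:cp}. The target model has $d=R_t$, since $v_*>0$. Subtracting the two instances of \eqref{eq:small} gives \eqref{eq:compare}. At an over-specified rank, $\gamma=(R_t-R)\sigma^2>0$. In general, $\gamma/R_t$ is the left side of \eqref{eq:threshold} minus the right side. The remaining claims follow from \eqref{eq:compare}. \qed

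\subsection{Proof of Theorem~\ref{thm:tucker} and Proposition~\ref{prop:tucker}}

The last two proofs use the CP structure only through Lemma~\ref{lem:cp}, and both of its conclusions hold for Tucker features. The least-squares choice of $\V{g}$ gives $\vect(\T{B}-\T{B}_{R_t})=\V{\Delta}$. Rank is multiplicative under Kronecker products, so $d=R_t$. \qed

\end{document}
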